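# Near-Tight Data-Driven Decomposition via Dimension-Free Partitions for Euclidean Lipschitz Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interval observer for a partially unknown system must enclose the unknown dynamics over its current box of states, using only samples and a Lipschitz constant. The enclosure of Khajenejad and Jin is cheap, but it can be arbitrarily wider than the tight one, which is NP-hard to compute. This paper asks how close to the tight enclosure one can get in polynomial time.

For $T$ samples consistent with a Euclidean Lipschitz constant $\kappa$, and for $\eta,\nu\in(0,1]$, we partition any box, in any dimension, into $(2T/\eta)^{O(\eta^{-2}\ln(2/\eta))}/\nu$ cells. On this partition, a convex relaxation errs by at most $\eta$ times the tight width plus $\nu\kappa$ times the longest side of the box. The same partition works after any linear term is subtracted. If the slope of that term has norm at most $(1-\gamma)\kappa$ for a fixed $\gamma>0$, best-first bisection removes the second error term and gives a deterministic polynomial-time approximation scheme. Unless P = NP, no such scheme exists if the data need only be consistent on the box, or if the maximum norm is used.

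Finally, we construct a correct interval observer that selects its gains by convex programming. For small $\eta$ and $\nu$, it is input-to-state stable with respect to noise and abstraction error whenever some admissible gains stabilize a comparison matrix built from the true dynamics.

## I. Introduction

Interval observers return guaranteed lower and upper bounds, called framers, on the state of an uncertain system. When part of the dynamics is learned from data, each step requires the range of the learned model over a box. Any slack in that range enlarges the next box. The way the range is computed can therefore decide whether the framers converge, even when the learned model is very accurate.

*Literature review.* For known mappings, ranges over boxes are bounded by decomposition functions. The tight ones are defined through global optimization [6]. Tractable ones follow from subtracting a linear term and bounding a Jacobian sign-stable (JSS) remainder [4], [7]. For an unknown Lipschitz mapping, the best pointwise bounds are envelopes of cones centered at the samples [3], [8], [9].

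Two ways of passing from points to boxes have been used in observers of this kind. The method of [2] computes affine abstractions from a linear program with constraints at every vertex of the box. Khajenejad and Jin [1] avoid that cost by maximizing each cone separately and keeping the best one, and they interpret the result as a data-driven decomposition function. The same rule, with a weighted 1-norm, appears in recent work on reachability [10]. It is valid, but it exchanges a maximum with a minimum and is not tight in general.

Maximizing an envelope of cones is also the inner problem of Lipschitz global optimization [11]. When all sample values are equal, it is the maximin dispersion problem, which is NP-hard over a box [12]. The algorithms in [12]–[14] approximate the squared dispersion within a factor that tends to $1/2$ when the dimension is large compared with $\ln T$. Our relaxation extends the one in [14]. We also use rectangular branch and bound [15] and randomized rounding [16], which gave an approximation scheme for the related farthest string problem [17].

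The guarantees for dispersion and strings measure error relative to the *distances to the samples*. An observer needs error relative to the *width of the tight enclosure*, which can be arbitrarily smaller (Section V). We know of no earlier near-tight guarantee of that kind with cost polynomial in the dimension.

*Contributions.* We show that tightness and tractability are compatible up to any fixed relative error, for data that fit some function with the given Euclidean Lipschitz constant.

Theorem 1 gives one partition, with a size bound independent of the dimension, on which the relaxation is nearly tight for all slopes of the subtracted linear term. It leaves an additive error whose reciprocal enters the size only linearly. Theorem 2 removes that error when the slope norm is bounded away from $\kappa$ from below. This covers the slope zero used in [1].

The key observation is that the sum of an upper and a lower cone deviation is a constant plus the excess in a triangle inequality. Random rounding nearly preserves this excess in relative terms, except near the segment joining the two samples. Only cells near such segments need to be refined. The argument needs the data to be consistent outside the box as well, and Theorem 3 shows that this requirement cannot be dropped unless P = NP.

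Theorem 4 uses the partition to obtain a stability condition that involves the true slopes of the unknown dynamics rather than the assumed Lipschitz constant.

## II. Preliminaries

*Notation.* The Euclidean norm is $\|\cdot\|$, and inequalities between arrays are entrywise. For a matrix $K$, let $K^\oplus\triangleq\max(K,0)$, $K^\ominus\triangleq K^\oplus-K$ and $|K|\triangleq K^\oplus+K^\ominus$. The restriction of a vector $z$ to an index set $J$ is $z_J$. A box $\mathcal B=[\underline z,\overline z]$ has width vector $\varepsilon\triangleq\overline z-\underline z$. Sums of boxes are Minkowski sums.

**Proposition 1** (Bounds for Known Mappings [4], [5]).

(i) *The box $K\mathcal B\triangleq[K^\oplus\underline z-K^\ominus\overline z,\ K^\oplus\overline z-K^\ominus\underline z]$ contains $Kz$ for all $z\in\mathcal B$ and has width $|K|\varepsilon$.*

(ii) *Let $f$ be differentiable on a box $\mathcal Z$, with Jacobian between $\underline J$ and $\overline J$. Then $f(z)=Az+\phi(z)$ with $A_{ij}\in\{\underline J_{ij},\overline J_{ij}\}$ and $\phi$ JSS, meaning that no entry of its Jacobian changes sign. For $\mathcal B\subseteq\mathcal Z$, evaluating each component of $\phi$ at two vertices gives a box $[\phi](\mathcal B)\supseteq\phi(\mathcal B)$ of width at most $F_\phi\varepsilon$, where $F_\phi\triangleq\overline J-\underline J$.*

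The next bounds are standard.

**Proposition 2** (Concentration). *Let $\xi$ have independent zero-mean entries with $|\xi_i|\le s$, and let $S\triangleq\mathbb E\|\xi\|^2$. For every unit vector $\mathbf e$ and $\sigma>0$, each of the events $|\mathbf e^\top\xi|>\sigma$ and $|\|\xi\|-\sqrt S|>\sigma$ has probability at most $2\exp(-\sigma^2/(2s^2))$.*

*Proof.* The first bound is Hoeffding's inequality [18]. For the second, assume $S>0$ and put $X=\|\xi\|^2/s^2$ and $\mu=\mathbb EX$. Convexity and independence give $\mathbb E\,y^X\le e^{\mu(y-1)}$ for $y>0$.

Given $a>0$, take $y=\sqrt{a/\mu}$. By Markov's inequality and $\ln y\ge1-1/y$, the probability of $X\ge a$ (if $a>\mu$) or of $X\le a$ (if $a<\mu$) is at most
$$e^{\mu(y-1)-a\ln y}\le e^{-(\sqrt a-\sqrt\mu)^2}.$$
Apply this with $\sqrt a=\sqrt\mu\pm\sigma/s$. The lower event is empty if $\sqrt\mu\le\sigma/s$. ∎

## III. Problem Formulation

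***System Assumptions.*** Following [1], consider
$$x_{k+1}=f(z_k)+Ww_k,\qquad d_{k+1}=h(z_k),\qquad y_k=g(z_k)+Vv_k,\tag{1}$$
where $x_k\in\mathbb R^n$, $d_k\in\mathbb R^p$, $y_k\in\mathbb R^{n_y}$ and $z_k=(x_k,d_k)\in\mathbb R^{n_z}$. The mapping $h$ is unknown.

**Assumption 1.** The noises lie in known boxes $\mathcal W$ and $\mathcal V$ of widths $\delta_w$ and $\delta_v$. The state stays in a known box $\mathcal Z$ and starts in a known box $\mathcal B_0\subseteq\mathcal Z$. The mappings $f$ and $g$ are known and differentiable, with known Jacobian bounds on $\mathcal Z$.

**Assumption 2.** Each $h_j:\mathbb R^{n_z}\to\mathbb R$ is Lipschitz in the Euclidean norm with a known constant $\kappa_j>0$. At each time, sites $c_1,\dots,c_T$ and finite bounds $\underline a_{t,j}\le h_j(c_t)\le\overline a_{t,j}$ are available.

The data may change with time, and may come from experiments or from past framers. In the latter case, $c_t$ is the center of the framer at time $t$. Its bounds are the $d$-framers at time $t+1$, widened by $\kappa_j$ times half the diameter of the framer at time $t$.

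Until Section IV-C we fix the time and the component, and drop their indices. Assumption 2 implies that the data are *consistent*:
$$\underline a_u-\overline a_t\le\kappa\|c_t-c_u\|\qquad\text{for all }t,u.\tag{2}$$
The data-driven abstraction is
$$\overline h(z)\triangleq\min_t\big(\overline a_t+\kappa\|z-c_t\|\big),\qquad \underline h(z)\triangleq\max_t\big(\underline a_t-\kappa\|z-c_t\|\big).\tag{3}$$
Under (2), both functions are $\kappa$-Lipschitz and fit the data, and every other such function lies between them.

**Definition 1** (Tight Data-Driven Decomposition). For a box $\mathcal B$ and a slope $\ell\in\mathbb R^{n_z}$, let
$$\overline r(\ell)\triangleq\max_{z\in\mathcal B}\big(\overline h(z)-\ell^\top z\big),\qquad \underline r(\ell)\triangleq\min_{z\in\mathcal B}\big(\underline h(z)-\ell^\top z\big).\tag{4}$$
The *tight width* is $\Delta(\ell)\triangleq\overline r(\ell)-\underline r(\ell)$.

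Thus $[\underline r(\ell),\overline r(\ell)]$ is the smallest interval that contains $h(z)-\ell^\top z$ for all $z\in\mathcal B$ and all $h$ compatible with the data. A nonzero slope allows output injection to cancel part of the unknown dynamics.

**Problem 1** (Near-Tight Bounds and Observer Design). Enclose $[\underline r(\ell),\overline r(\ell)]$ with an error that is small relative to $\Delta(\ell)$, at a cost polynomial in $n_z$ and $T$. Use the enclosure to construct boxes $\mathcal B_k\ni z_k$ whose widths $\varepsilon_k$ are input-to-state stable (ISS) with respect to the noise widths and the abstraction error.

## IV. Near-Tight Interval Observers

### A. Data-Driven Abstractions & Their Convex Relaxation

In our notation, the bounds of [1, Lemma 1] are
$$\overline h^*\triangleq\min_t\max_{z\in\mathcal B}\big(\overline a_t+\kappa\|z-c_t\|\big),\qquad \underline h^*\triangleq\max_t\min_{z\in\mathcal B}\big(\underline a_t-\kappa\|z-c_t\|\big).\tag{5}$$
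They have a width floor that no amount of data removes.

**Lemma 1** (Conservatism of Single-Sample Bounds). *If the data fit a $\kappa_0$-Lipschitz function $h$ with $\kappa_0\le\kappa$, then $\overline h^*-\underline h^*\ge\sqrt{\kappa^2-\kappa_0^2}\,\|\varepsilon\|$.*

*Proof.* Let $q$ be the center of $\mathcal B$. Averaging squared distances over the vertices and applying the Cauchy–Schwarz inequality gives
$$\kappa\max_{z\in\mathcal B}\|z-c_t\|\ge\kappa\sqrt{\|q-c_t\|^2+\tfrac14\|\varepsilon\|^2}\ge\kappa_0\|q-c_t\|+\tfrac12\sqrt{\kappa^2-\kappa_0^2}\,\|\varepsilon\|.$$
Since $\overline a_t+\kappa_0\|q-c_t\|\ge h(q)$, we obtain $\overline h^*\ge h(q)+\frac12\sqrt{\kappa^2-\kappa_0^2}\|\varepsilon\|$. The argument for $\underline h^*$ is symmetric. ∎

For $h\equiv0$ and increasingly dense exact samples, $\Delta(0)$ tends to zero, while the width of (5) remains at least $\kappa\|\varepsilon\|$.

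To let the samples act jointly, take a box $\mathcal Q=[\underline q,\overline q]\subseteq\mathcal B$ with center $q$ and half-width vector $b$. Put $S_{\mathcal Q}(\zeta)\triangleq\sum_i(\overline q_i-\zeta_i)(\zeta_i-\underline q_i)$, and define
$$\begin{aligned}\overline\rho(\mathcal Q,\ell)&\triangleq\max_{\zeta\in\mathcal Q}\min_t\Big(\overline a_t+\kappa\sqrt{\|\zeta-c_t\|^2+S_{\mathcal Q}(\zeta)}-\ell^\top\zeta\Big),\\ \underline\rho(\mathcal Q,\ell)&\triangleq\min_{\zeta\in\mathcal Q}\max_t\Big(\underline a_t-\kappa\sqrt{\|\zeta-c_t\|^2+S_{\mathcal Q}(\zeta)}-\ell^\top\zeta\Big).\end{aligned}\tag{6}$$
These are convex programs, because the radicand is affine in $\zeta$:
$$\|\zeta-c_t\|^2+S_{\mathcal Q}(\zeta)=\|q-c_t\|^2+\|b\|^2+2(q-c_t)^\top(\zeta-q).\tag{7}$$

For a partition $\mathcal P$ of $\mathcal B$ into boxes, let $\overline\rho(\mathcal P,\ell)$ be the largest upper value and $\underline\rho(\mathcal P,\ell)$ the smallest lower value over its members. The substitution $(\underline a,\overline a,\ell)\mapsto(-\overline a,-\underline a,-\ell)$ exchanges the upper and lower problems and preserves (2) and $\Delta$. We therefore give proofs for upper bounds only.

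**Lemma 2** (Validity & Dual Form). *Every partition satisfies $\overline\rho(\mathcal P,\ell)\ge\overline r(\ell)$, and refinement does not increase $\overline\rho(\mathcal P,\ell)$. Moreover,*
$$\begin{aligned}\overline\rho(\mathcal Q,\ell)=\inf_{\pi,\alpha}\ &\sum_t\Big[\pi_t\overline a_t+\frac\kappa2\Big(\alpha_t\big(\|q-c_t\|^2+\|b\|^2\big)+\frac{\pi_t^2}{\alpha_t}\Big)\Big]\\&-\ell^\top q+b^\top\Big|\kappa\sum_t\alpha_t(q-c_t)-\ell\Big|,\end{aligned}\tag{8}$$
*where $\pi$ ranges over probability vectors and $\alpha$ over positive vectors.*

*Proof.* The first two claims follow from $0\le S_{\mathcal Q'}\le S_{\mathcal Q}$ on $\mathcal Q'\subseteq\mathcal Q$.

For (8), write the minimum over $t$ as a minimum over $\pi$, and use $\pi_t\sqrt X=\inf_{\alpha_t>0}\frac12(\alpha_tX+\pi_t^2/\alpha_t)$. By (7), the resulting expression is affine in $\zeta$ and convex in $(\pi,\alpha)$. As $\mathcal Q$ is compact, Sion's theorem [19] allows the maximum and the infimum to be exchanged. Maximizing the affine function over $\mathcal Q$ gives (8). ∎

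The objective in (8) is second-order cone representable jointly in $(\pi,\alpha,\ell)$. Every choice of $(\pi,\alpha)$ certifies a valid bound.

### B. Dimension-Free Partitions

Assume $\varepsilon\ne0$, since otherwise (6) is exact. A *cell* is a box obtained from $\mathcal B$ by repeatedly halving a longest side, with ties broken by the smallest index. Cells of equal depth form a grid.

Let $s$ be the longest side of a cell, and let $J$ be the set of coordinates halved at least once. Both depend only on the depth. For $i\in J$, the $i$-th side has length in $[s/2,s]$ and lies in one half of the $i$-th side of $\mathcal B$. Let $o_i$ be its endpoint farther from the midpoint of that side of $\mathcal B$. We call $o\in\mathbb R^J$ the *outer corner* of the cell.

The *chord* $\mathcal C_{tu}$ is the segment from $c_t$ to $c_u$, with $t=u$ allowed. For $\eta\in(0,1]$, set
$$\theta\triangleq\frac\eta{10},\qquad \Gamma\triangleq\frac6\theta\sqrt{2\ln\frac{16T^2}\theta},\qquad M\triangleq\Big(\frac{2T}\eta\Big)^{c_0\eta^{-2}\ln(2/\eta)},\tag{9}$$
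where $c_0$ is a sufficiently large absolute constant. It is chosen so that $M$ dominates $\theta^{-200\Gamma^2}$ times the fixed polynomials in $T$, $\Gamma$ and $1/\theta$ that occur below.

**Lemma 3** (Relative Stability of the Excess). *Let $c,c'$ be points of a Euclidean space, and let $E(\zeta)\triangleq\|\zeta-c\|+\|\zeta-c'\|-\|c-c'\|$. If $\zeta$ is at distance $\varrho>0$ from the segment joining $c$ and $c'$, then for every $\zeta'$,*
$$E(\zeta')\ge\big(1-2\|\zeta'-\zeta\|/\varrho\big)E(\zeta).$$

*Proof.* Put $m=\|\zeta-c\|$ and $m'=\|\zeta-c'\|$, so that $\nabla E(\zeta)=(\zeta-c)/m+(\zeta-c')/m'$. By the law of cosines,
$$mm'\|\nabla E(\zeta)\|^2=(m+m')^2-\|c-c'\|^2\le2(m+m')E(\zeta).$$
The point $\chi=(m'c+mc')/(m+m')$ lies on the segment and satisfies $\zeta-\chi=\frac{mm'}{m+m'}\nabla E(\zeta)$. Hence $\varrho\|\nabla E(\zeta)\|\le2E(\zeta)$. The claim follows because the convex function $E$ lies above its tangent plane at $\zeta$. ∎

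The next lemma is the main step. Dividing the sample values and $\ell$ by $\kappa$, we may take $\kappa=1$. Identify $\mathbb R^{n_z}$ with $\mathbb R^{n_z}\times\{0\}$, and fix $\ell$ and $\omega\ge0$. For $\hat\zeta=(\zeta,\tau)\in\mathbb R^{n_z+1}$, define
$$\begin{aligned}U_t(\hat\zeta)&\triangleq\overline a_t+\|\hat\zeta-c_t\|-\ell^\top\zeta-\underline r(\ell)+\omega,\\ D_u(\hat\zeta)&\triangleq\overline r(\ell)-\underline a_u+\|\hat\zeta-c_u\|+\ell^\top\zeta.\end{aligned}\tag{10}$$

**Lemma 4** (Inaccurate Cells Lie Near Chords). *Let $\kappa=1$, let (2) hold, and put $\Omega\triangleq\Delta(\ell)+\omega$. If a cell $\mathcal Q$ satisfies $\overline\rho(\mathcal Q,\ell)>\overline r(\ell)+\eta\Omega$, then:*

(a) $\Gamma s>\Omega$;

(b) $|J|\le16\Gamma^2/\theta$;

(c) *there are $t$, $u$ and $\chi\in\mathcal C_{tu}$ with $\|o-\chi_J\|\le2\Gamma s$. If $\|\ell\|\le1$, they can be chosen so that also $|D_u(\chi)|\le4\Gamma s$.*

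*Proof.* The functions (10) are nondecreasing in $|\tau|$. Since $\underline h\le\overline h$, they are nonnegative whenever $\zeta\in\mathcal B$. By (4),
$$\min_tU_t(z)\le\Omega,\qquad\min_uD_u(z)\le\Omega\qquad(z\in\mathcal B).\tag{11}$$
The slope cancels in $H_{tu}\triangleq U_t+D_u$. By (2), $H_{tu}$ equals the excess of Lemma 3 for the pair $c_t,c_u$, plus a constant that is at least $\Omega$.

*Step 1: a random point of $\mathcal B$.* Let $\zeta^0$ attain $\overline\rho(\mathcal Q,\ell)$, and put $\zeta=(1-\theta)\zeta^0+\theta q$. By (7), each function $U_t(\cdot,\sqrt{S_{\mathcal Q}(\cdot)})$ is concave on $\mathcal Q$. It exceeds $(1+\eta)\Omega$ at $\zeta^0$ and is nonnegative at $q$, so it exceeds $(1-\theta)(1+\eta)\Omega$ at $\zeta$. Concavity also gives $(\overline q_i-\zeta_i)(\zeta_i-\underline q_i)\ge\theta s^2/16$ for $i\in J$.

Choose independent zero-mean variables $\xi_i$ with $\zeta_i+\xi_i\in\{\underline q_i,\overline q_i\}$. Their variances are $(\overline q_i-\zeta_i)(\zeta_i-\underline q_i)$. For $i\in J$, replace $\xi_i$ by a fair random sign times $\zeta_i-o_i$ if that has larger variance.

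The reflected point $2\zeta_i-o_i$ lies in the $i$-th side of $\mathcal B$, because $\zeta_i$ lies between $o_i$ and the midpoint of that side. Hence $Z\triangleq\zeta+\xi\in\mathcal B$ and $|\xi_i|\le s$. Moreover,
$$S\triangleq\mathbb E\|\xi\|^2\ge\max\big\{S_{\mathcal Q}(\zeta),\ \|\zeta_J-o\|^2,\ \theta|J|s^2/16\big\}.\tag{12}$$
From now on let $\hat\zeta=(\zeta,\sqrt S)$. Monotonicity in the last coordinate gives
$$U_t(\hat\zeta)>(1-\theta)(1+\eta)\Omega\qquad\text{for all }t.\tag{13}$$

*Step 2: comparison of $Z$ with $\hat\zeta$.* Put $\sigma=\theta\Gamma s/6$. For each pair $t,u$, fix an orthonormal basis of $\operatorname{span}\{\zeta-c_t,\zeta-c_u\}$. Call an outcome *typical* if

- $|\|\xi\|-\sqrt S|\le\sigma$,
- $|\ell^\top\xi|\le\|\ell\|\sigma$, and
- $|\mathbf e^\top\xi|\le\sigma$ for every vector $\mathbf e$ of these bases.

There are at most $4T^2$ conditions. By Proposition 2 and (9), each fails with probability at most $\theta/(8T^2)$. An outcome is therefore typical with probability at least $1-\theta/2$.

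Fix a typical outcome and a pair $t,u$, and let $\Pi$ be the orthogonal projection onto the corresponding span. The point
$$\tilde\zeta=\big(\zeta+\Pi\xi,\ \|\xi-\Pi\xi\|\big)$$
has the same distances to $c_t$ and $c_u$ as $Z$ has. Thus $H_{tu}(Z)=H_{tu}(\tilde\zeta)$. Since $\|\Pi\xi\|\le\sqrt2\sigma$,
$$\|\tilde\zeta-\hat\zeta\|^2\le2\sigma^2+(1+\sqrt2)^2\sigma^2\le9\sigma^2.$$
It follows that
$$H_{tu}(Z)\ge(1-\theta)H_{tu}(\hat\zeta),\tag{14}$$
provided that
$$\Gamma s\le\Omega\qquad\text{or}\qquad\operatorname{dist}(\hat\zeta,\mathcal C_{tu})\ge\Gamma s.\tag{15}$$
In the first case, $H_{tu}$ is 2-Lipschitz, so the loss is at most $6\sigma\le\theta\Omega\le\theta H_{tu}(\hat\zeta)$. In the second case, Lemma 3 applies with $6\sigma/(\Gamma s)=\theta$.

*Step 3: separating the two cones.* Fix one typical outcome $Z^0$. By (11), there are $t_0$ and $u$ with $U_{t_0}(Z^0)\le\Omega$ and $D_u(Z^0)\le\Omega$. Suppose that (15) holds for this $u$ and every $t$. Then (14) gives
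$$D_u(\hat\zeta)\le H_{t_0u}(\hat\zeta)\le\frac{2\Omega}{1-\theta}.$$

We have $D_u(Z)\ge0$, and $\mathbb ED_u(Z)\le D_u(\hat\zeta)$ by Jensen's inequality. By Markov's inequality, the event $D_u(Z)\le(1+\theta)D_u(\hat\zeta)$ has probability at least $\theta/(1+\theta)>\theta/2$. It therefore contains a typical outcome. For that outcome and every $t$, (13) and (14) give
$$\begin{aligned}U_t(Z)&=H_{tu}(Z)-D_u(Z)\ge(1-\theta)U_t(\hat\zeta)-2\theta D_u(\hat\zeta)\\&>\Big[(1-\theta)^2(1+10\theta)-\frac{4\theta}{1-\theta}\Big]\Omega\ge\Omega.\end{aligned}$$
The last step holds because, for $\theta\le1/10$, the first term in brackets is at least $1+6\theta$ and the second is at most $5\theta$. This contradicts (11).

*Step 4: conclusion.* Condition (15) thus fails for this $u$ and some $t$. This gives (a), together with a point $\chi\in\mathcal C_{tu}$ such that $\|\zeta-\chi\|^2+S<\Gamma^2s^2$. By (12), we obtain (b) and
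$$\|o-\chi_J\|\le\sqrt S+\|\zeta-\chi\|\le2\Gamma s.$$
If $\|\ell\|\le1$, then $D_u$ is 2-Lipschitz, and Step 2 gives $|D_u(\hat\zeta)-D_u(Z^0)|\le3\sigma+\sigma$. Hence $|D_u(\chi)|\le\Omega+4\sigma+2\Gamma s\le4\Gamma s$. ∎

Call a depth *admissible* if it satisfies (b). Say that it has *level* $i\ge0$ if $2^{-i-1}<s/\|\varepsilon\|_\infty\le2^{-i}$.

**Lemma 5** (Counting Cells). *Each level contains at most $1+16\Gamma^2/\theta$ admissible depths. At an admissible depth, at most*
$$\Big(1+\frac\Lambda{\Gamma s}\Big)\theta^{-200\Gamma^2}$$
*cells have their outer corner within $2\Gamma s$ of a given segment of length $\Lambda$ in $\mathbb R^J$.*

*Proof.* The admissible depths of a level are consecutive. Within a level, each coordinate is halved at most once, and it belongs to $J$ afterwards. This proves the first claim.

Cover the segment by at most $1+\Lambda/(\Gamma s)$ balls of radius $\Gamma s$. It suffices to count the outer corners within $3\Gamma s$ of one point $\chi$. Distinct cells of the given depth have distinct outer corners, and the possible values of $o_i$ are at least $s/2$ apart. On either side of the value nearest to $\chi_i$, the $m$-th further value is at least $ms/4$ from $\chi_i$. Therefore
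$$\sum_{o_i}\theta^{16(o_i-\chi_i)^2/s^2}\le1+2\sum_{m\ge1}\theta^m\le1+3\theta.$$
Multiplying over $i\in J$ gives
$$\sum_o\theta^{16\|o-\chi\|^2/s^2}\le e^{3\theta|J|}\le e^{48\Gamma^2}.$$
Each corner being counted contributes at least $\theta^{144\Gamma^2}$ to this sum. Since $e\le1/\theta$, the claim follows. ∎

Given $\nu\in(0,1]$, call a cell *critical* if

1. $\Gamma s>\nu\|\varepsilon\|_\infty$;
2. its depth is admissible; and
3. its outer corner is within $2\Gamma s$ of the projection of some chord onto $\mathbb R^J$.

The test takes $O(T^2n_z)$ arithmetic operations. Starting from $\mathcal B$, bisect critical cells until none remains, and call the resulting partition $\mathcal P_{\eta,\nu}$. It does not depend on the sample values, on $\kappa$, or on $\ell$.

**Theorem 1** (One Partition for All Slopes). *The partition $\mathcal P_{\eta,\nu}$ has at most $M/\nu$ cells. For every $\kappa>0$, all sample values satisfying (2), and every $\ell\in\mathbb R^{n_z}$,*
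$$0\le\overline\rho(\mathcal P_{\eta,\nu},\ell)-\overline r(\ell)\le\eta\Delta(\ell)+\nu\kappa\|\varepsilon\|_\infty.\tag{16}$$
*The same bounds hold for $\underline r(\ell)-\underline\rho(\mathcal P_{\eta,\nu},\ell)$.*

*Proof.* A critical cell of level $i$ has $2^i<\Gamma/\nu$. The part of a projected chord within $2\Gamma s$ of the projection of $\mathcal B$ is a segment of length
$$\Lambda\le\sqrt{|J|}\,\|\varepsilon\|_\infty+4\Gamma s.$$
At an admissible depth of level $i$, this gives $1+\Lambda/(\Gamma s)\le5+8\cdot2^i/\sqrt\theta$.

Apply Lemma 5 and sum over the $T^2$ chords, the admissible depths of each level, and the levels. The sum over levels is dominated by a geometric series. The number of critical cells is thus at most $\theta^{-200\Gamma^2}/\nu$ times a fixed polynomial in $T$, $\Gamma$ and $1/\theta$. Each bisection adds one cell, so the size bound follows.

For (16), normalize $\kappa=1$ and take $\omega=\nu\|\varepsilon\|_\infty$. By Lemma 4, a cell with $\overline\rho(\mathcal Q,\ell)>\overline r(\ell)+\eta(\Delta(\ell)+\omega)$ is critical. No cell of $\mathcal P_{\eta,\nu}$ is critical, which proves the right inequality. The left one is Lemma 2. ∎

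For a single slope, the partition can be found without choosing $\eta$ in advance. *Best-first bisection* starts from $\{\mathcal B\}$ and repeatedly halves a cell with the largest value of $\overline\rho(\mathcal Q,\ell)$.

**Theorem 2** (Purely Relative Accuracy). *Let (2) hold, and let $\|\ell\|\le(1-\gamma)\kappa$ with $\gamma\in(0,1]$. Let $R$ be the largest distance from a site to a point of $\mathcal B$. For every $\eta\in(0,1]$, best-first bisection achieves $\overline\rho(\mathcal P,\ell)\le\overline r(\ell)+\eta\Delta(\ell)$ within*
$$\frac M\gamma\,\ln\Big(2+\frac R{\gamma\|\varepsilon\|_\infty}\Big)$$
*bisections. For fixed $\eta,\gamma$ and rational input, an interval that contains $[\underline r(\ell),\overline r(\ell)]$ and has width at most $(1+2\eta)\Delta(\ell)$ can be computed in deterministic polynomial time.*

*Proof.* Take $\kappa=1$ and $\omega=0$. We first bound $\Delta=\Delta(\ell)$ from below.

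Consider a longest edge of $\mathcal B$, with direction $\mathbf e$. The convex sets $\{U_t\le\Delta\}$ cover it. One of them therefore contains a subsegment with endpoints $z\pm\tau\mathbf e$, where $\tau=\|\varepsilon\|_\infty/(2T)\le R$. Put $m=\|z-c_t\|$ and $\mu=\mathbf e^\top(z-c_t)/m$, with $\mu=0$ if $m=0$. Then
$$\|z\pm\tau\mathbf e-c_t\|=\sqrt{(m\pm\tau\mu)^2+\tau^2(1-\mu^2)}\ge m\pm\tau\mu+\frac{\tau^2(1-\mu^2)}{2R}.$$
Since $0\le U_t\le\Delta$ on the subsegment,
$$\Delta\ge\tau|\mu-\ell^\top\mathbf e|+\frac{\tau^2(1-|\mu|)}{2R}\ge\frac{\tau^2}{2R}\big(1-|\ell^\top\mathbf e|\big)\ge\frac{\gamma\|\varepsilon\|_\infty^2}{8T^2R}.\tag{17}$$

Until the target accuracy is reached, every bisected cell satisfies the hypothesis of Lemma 4. By (a) and (17), its level satisfies $2^i<8\Gamma T^2R/(\gamma\|\varepsilon\|_\infty)$.

Along $\mathcal C_{tu}$, moving away from $c_u$, the function $D_u$ is affine with slope at least $\gamma$. Hence $\{\chi\in\mathcal C_{tu}:|D_u(\chi)|\le4\Gamma s\}$ is a segment of length at most $8\Gamma s/\gamma$. By (b), (c) and Lemma 5, each admissible depth has at most $T^2(1+8/\gamma)\theta^{-200\Gamma^2}$ such cells, and the other depths have none. Summing over depths and levels proves the count.

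For the last claim, replace each $\overline\rho(\mathcal Q,\ell)$ by an upper estimate whose error is at most $\eta/2$ times the right side of (17). The ellipsoid method [20, Sec. 4.3] gives such an estimate in polynomial time, since membership in the hypograph of the concave objective in (6) is decided by rational comparisons.

While the largest estimate exceeds $\overline r(\ell)+\eta\Delta$, the selected cell has true value above $\overline r(\ell)+\eta\Delta/2$. The count therefore applies with $\eta/2$. Run that many bisections, return the smallest upper bound encountered, and treat the lower bound in the same way. ∎

**Remark 1** (The Slope Zero). The problem in [1, Lemma 1] is the case $\ell=0$, $\gamma=1$. By (7), testing a given value in (6) is then a linear program. Exact computation is NP-hard even when all sample values are zero [12].

Both consistency and the choice of norm matter for Theorem 2.

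**Theorem 3** (Limits of Approximation). *Unless P = NP, the following statements hold.*

(i) *If (2) is weakened to $\underline h\le\overline h$ on $\mathcal B$, then $\Delta(0)$ cannot be approximated in polynomial time within some fixed factor greater than one.*

(ii) *If (3) uses the maximum norm, then no polynomial-time algorithm returns a valid enclosure of width less than $2\Delta(0)$ on all instances with $\Delta(0)>0$, even for consistent data.*

*Proof.* Consider 3-CNF formulas with $N$ variables, three distinct variables per clause, and five occurrences of each variable. For some $\beta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment falsifies at least a fraction $\beta$ of the clauses [21]. We may take $N$ large. For each clause, let $\mathbf f\in\{0,\pm1\}^N$ record its three falsifying signs. Take $\kappa=1$ and $\operatorname{sgn}0=1$.

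(i) Let $\mathcal B=[-1,1]^N\times\{0\}$. Use the following exact samples:

- the value $\frac12-2N^2$ at $N^2(\mathbf f,1)$, for each clause;
- the value $-N-\frac12$ at $(0,N)$;
- the value $N^2-1$ at $(0,N^2)$.

At a point $(z,0)\in\mathcal B$, the squared distance to a clause site is
$$\big(2N^2-\tfrac12\mathbf f^\top z\big)^2+\|z\|^2-\tfrac14(\mathbf f^\top z)^2,$$
and the last two terms have a sum in $[0,N]$. Expanding the other two distances as well, we find that $\underline h\le-1\le\overline h$ on $\mathcal B$, that $\underline h=-1+O(1/N)$, and that
$$\overline h(z,0)=\min\Big\{\min_{\mathbf f}\frac{1-\mathbf f^\top z}2,\ \frac{\|z\|^2-N}{2N}\Big\}+O(1/N).$$
A satisfying vertex has $\mathbf f^\top z\le1$ for every clause, so in the satisfiable case $\Delta(0)\ge1-O(1/N)$.

In the other case, fix any $z$. At least $5\beta N/3$ clauses are falsified by $\operatorname{sgn}z$. For each of them, $\mathbf f^\top z$ is the sum of three numbers $|z_i|$. If one such sum is at least $3/2$, the displayed minimum is at most $-1/4$. Otherwise at least $\beta N/3$ variables have $|z_i|\le1/2$, so $\|z\|^2\le N-\beta N/4$. Either way, $\Delta(0)\le1-\beta/8+O(1/N)$.

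(ii) Let $\mathcal B=[-1,1]^N$, with the value zero at each site $\mathbf f$. Then $\Delta(0)=2\max_z\min_{\mathbf f}\|z-\mathbf f\|_\infty$. This equals $4$ if the formula is satisfiable. Otherwise every $z$ is within distance $1$ of the site of a clause falsified by $\operatorname{sgn}z$, so $\Delta(0)\le2$. ∎

### C. Interval Observer Design

Write $f(z)=Az+\phi(z)$ and $g(z)=Cz+\psi(z)$ as in Proposition 1. Fix a box $\mathcal L\subset\mathbb R^{n_y}$ of admissible gain rows. At time $k$, let $\mathcal P_k$ be the partition of $\mathcal B_k$ from Theorem 1, with $\mathcal P_k=\{\mathcal B_k\}$ if $\varepsilon_k=0$. It serves all components of $h$. The observer is
$$\begin{aligned}\mathcal X_{k+1}={}&(A-L_{1,k}C)\mathcal B_k+[\phi](\mathcal B_k)+W\mathcal W\\&+L_{1,k}y_k-L_{1,k}[\psi](\mathcal B_k)-(L_{1,k}V)\mathcal V,\\ \mathcal D_{k+1,j}={}&\big[\underline\rho_j(\mathcal P_k,C^\top\lambda_{k,j}),\ \overline\rho_j(\mathcal P_k,C^\top\lambda_{k,j})\big]\\&+\lambda_{k,j}^\top y_k-\lambda_{k,j}^\top[\psi](\mathcal B_k)-(\lambda_{k,j}^\top V)\mathcal V,\\ \mathcal B_{k+1}={}&(\mathcal X_{k+1}\times\mathcal D_{k+1,1}\times\dots\times\mathcal D_{k+1,p})\cap\mathcal Z.\end{aligned}\tag{18}$$
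The $x$-update has the same form as in [1]. The $d$-update bounds $h_j$ and the linear part of the injection jointly.

Each row of $L_{1,k}$, and each $\lambda_{k,j}$, is chosen in $\mathcal L$ to minimize the width of its component before the intersection. For a row of $L_{1,k}$, this is a linear program. By (8), for $\lambda_{k,j}$ it is one second-order cone program, of size polynomial in $|\mathcal P_k|$, $T$ and the system dimensions. We assume that these programs are solved exactly.

**Lemma 6** (Correctness). *Under Assumptions 1 and 2, $z_k\in\mathcal B_k$ for all $k\ge0$.*

*Proof.* For any gains $L$ and $\lambda$, (1) gives
$$\begin{aligned}x_{k+1}&=(A-LC)z_k+\phi(z_k)+Ww_k+L\big(y_k-\psi(z_k)-Vv_k\big),\\ d_{k+1,j}&=h_j(z_k)-\lambda^\top Cz_k+\lambda^\top\big(y_k-\psi(z_k)-Vv_k\big).\end{aligned}$$
If $z_k\in\mathcal B_k$, then Proposition 1 and Lemma 2 place each term in its counterpart in (18). Since $z_{k+1}\in\mathcal Z$, induction completes the proof. ∎

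### D. Input-to-State Stability

Because Theorem 1 holds for all slopes at once, the observer competes with gains that it does not know. Let $\Delta_{k,j}$ denote the tight width for component $j$ and the data at time $k$.

**Theorem 4** (ISS from the True Slopes). *Let Assumptions 1 and 2 hold. Suppose there are gains $L_1,L_2$ with rows in $\mathcal L$, a matrix $F_h\ge0$, and vectors $e_k\ge0$ such that*
$$\Delta_{k,j}\big((L_2C)_j^\top\big)\le(F_h\varepsilon+e_k)_j\tag{19}$$
*for all $k,j$ and all boxes in $\mathcal Z$ that contain $z_k$, where $\varepsilon$ is the width of the box. Suppose also that*
$$A_0\triangleq\begin{bmatrix}|A-L_1C|+F_\phi+|L_1|F_\psi\\ F_h+|L_2|F_\psi\end{bmatrix}$$
*is Schur stable. Then there are $\eta_0,K_0>0$ and $\varrho\in(0,1)$, depending only on $A_0,F_h,L_1,L_2,W,V$, with the following property. If $\eta\le\eta_0$ and $\nu\max_j\kappa_j\le\eta_0$, the observer (18) satisfies*
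$$\|\varepsilon_k\|\le K_0\varrho^k\|\varepsilon_0\|+K_0\sum_{i=0}^{k-1}\varrho^{k-1-i}\big(\|\delta_w\|+\|\delta_v\|+\|e_i\|\big).$$
*Condition (19) holds, in particular, if*
$$|h(z)-h(z')-L_2C(z-z')|\le F_h|z-z'|\quad\text{on }\mathcal Z$$
*and $e_{k,j}=2\max_{\mathcal Z}(\overline h_{k,j}-\underline h_{k,j})$.*

*Proof.* The selected gains give widths no larger than those obtained with $L_1$ and $L_2$. The intersection with $\mathcal Z$ does not increase them. Proposition 1, (16) and (19) therefore yield
$$\varepsilon_{k+1}\le\left(A_0+2\eta_0\begin{bmatrix}0\\F_h+\mathbf 1\mathbf 1^\top\end{bmatrix}\right)\varepsilon_k+\begin{bmatrix}|W|\delta_w+|L_1V|\delta_v\\|L_2V|\delta_v+3e_k\end{bmatrix},$$
where $\mathbf 1\mathbf 1^\top$ is the $p\times n_z$ matrix of ones. The matrix in parentheses is nonnegative. It is Schur stable for small $\eta_0$, by continuity of the spectral radius. Iterating the inequality gives the bound.

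For the last claim, both envelopes lie within $e_{k,j}/2$ of $h_j$ on $\mathcal Z$. The oscillation of $h_j(z)-(L_2Cz)_j$ over a box is at most $(F_h\varepsilon)_j$. These two facts give (19). ∎

**Remark 2** (Comparison with Known-Model Designs). If $h$ has a JSS decomposition $h(z)=A_hz+\phi_h(z)$, one may take $F_h=|A_h-L_2C|+F_{\phi_h}$. Then $A_0$ is the comparison matrix that the JSS approach of [4] would give if $h$ were known. By contrast, the comparison matrix in the proof of [1, Theorem 1] is nonnegative and has $p$ diagonal entries of at least one, so no gain makes it Schur stable. Theorem 4 does not assert that $e_k$ becomes small. That depends on the data.

## V. Illustrative Example

We use an example that can be checked by hand. Let $n$ be arbitrary, let $p=1$, and consider the noise-free system
$$x_{k+1}=\tfrac12x_k+Gd_k,\qquad y_k=x_k,\qquad\|G\|=\tfrac1{10}.$$
Let $z_0=0$, $\mathcal B_0=\mathcal Z=[-1,1]^{n+1}$ and $\mathcal L=[-1,1]^n$. The true mapping is $h\equiv0$, and the assumed constant is $\kappa=2$. Exact samples are given at $(0,(2t-1)/T-1)$ for $t=1,\dots,T$.

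For the observer of [1], the injection terms only add to the width of (5). By Lemma 1, it has $\varepsilon^d_{k+1}\ge2\|\varepsilon_k\|$ for every gain and every $T$, so its framers diverge. If they are clipped to $\mathcal Z$, the $d$-framer stays equal to $[-1,1]$.

For (18), compare with $L_1=\frac12I$ and $L_2=0$. This gives $\|\varepsilon^x_{k+1}\|\le\varepsilon^d_k/10$. Since $0\in\mathcal B_k\subseteq\mathcal Z$, every point of $\mathcal B_k$ is within $\|\varepsilon^x_k\|+1/T$ of a site. Hence $\Delta(0)\le4(\|\varepsilon^x_k\|+1/T)$. With $\eta=1/8$ and $\nu=1/40$, Theorem 1 gives, for $k\ge1$,
$$\varepsilon^d_{k+1}\le0.1\,\varepsilon^d_k+0.51\,\varepsilon^d_{k-1}+\frac5T.$$
Thus $\limsup_k\varepsilon^d_k\le13/T$, with a bound on the number of cells that does not depend on $n$.

A second data set shows why error should be measured against the tight width. Forward Euler models, such as the one simulated in [1], have $h(x,d)$ close to $d$. As an idealization, take $\kappa=1$ and two exact samples $h(0,\pm R_0)=\pm R_0$ with $R_0>1$. On $[-1,1]^{n+1}$,
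$$\overline h(x,d)-d\le\sqrt{\|x\|^2+(R_0+d)^2}-(R_0+d)\le\frac n{2(R_0-1)},$$
and the lower envelope behaves symmetrically. For $\ell=(0,1)$, we obtain $\Delta(\ell)\le n/(R_0-1)$. The same bound holds for $\Delta(0)$ on the slice $d=0$. The tight width therefore tends to zero while the distances to the samples grow without bound.

## VI. Conclusion & Future Work

For consistent data and a Euclidean Lipschitz constant, the tight data-driven decomposition was approximated on a number of cells that is independent of the dimension and polynomial in the number of samples at fixed accuracy. The error is purely relative when the slope norm is bounded away from $\kappa$ from below. For arbitrary slopes, an additive term remains, and reducing it costs only a linear factor. The resulting observer is correct. For sufficiently fine accuracy parameters, it is ISS under a condition on the true slopes of the unknown dynamics.

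The constant in the exponent is large and was not optimized, and no numerical performance is claimed. Every coarser partition still gives valid bounds, so best-first bisection can be stopped at any time. Open problems include a purely relative polynomial-time scheme for all slopes, and the case of $p$-norms with $2<p<\infty$.
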